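# On Embedding and Searching Sets of Symmetric Elements

Claude

*Autonomous unpublished manuscript*

## Abstract

Two unordered sets are naturally compared by their optimal matching cost, the Wasserstein distance $W_2$. Known permutation-invariant embeddings distort this distance by a factor polynomial in the set size $n$, and nearest neighbor methods built on them inherit that factor. We reduce it to $O(\sqrt{\log n})$ by adapting the embedding to the data.

We first construct an invariant layer that is 1-Lipschitz on all inputs and, after convex training, retains an $\Omega(1/\log n)$ fraction of the mean squared distance of any dataset. This fraction is optimal. We then obtain near neighbor search under $W_2$ with approximation $O(\sqrt{\log n})$, in any dimension, with sublinear query time and polynomial preprocessing. Finally, we prove that efficient hashing of elements implies efficient hashing of sets. This gives approximation $O(\log n)$ for every $W_p$, including the bottleneck distance, and polylogarithmic approximation for sets of point clouds and for sets in any normed space.

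## 1. Introduction

Image bursts, multi-view scans and collections of point clouds are unordered sets whose members have symmetries of their own. Maron et al. (2020) characterized the linear equivariant layers for such data, called DSS layers. They proved that universality for the elements passes to sets, away from an exceptional locus. They also found experimentally that it helps to exchange information between elements early and repeatedly.

Universality does not say whether a representation reflects how far apart two sets are. This matters for retrieval, clustering and nearest neighbor prediction, and it has motivated the study of bi-Lipschitz invariants (Cahill et al., 2024; Blum-Smith et al., 2025). For sets, the available guarantees are weak. Sorting-based embeddings have distortion between order $\sqrt n$ and order $n^2$ (Dym et al., 2025). To our knowledge, no efficient search method for $W_2$ has achieved an approximation factor subpolynomial in $n$.

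We require the upper Lipschitz bound on all inputs, but the lower bound only on average over a dataset. This suffices for search with worst-case guarantees, because a search tree can retrain the embedding at every node. Our embedding lets each element move in response to a pooled summary of the set until an equilibrium is reached.

The paper makes three contributions:

1. An efficiently computable invariant embedding with optimal average distortion $O(\sqrt{\log n})$ (Theorem 1).
2. Near neighbor search under $W_2$ with approximation $O(\sqrt{\log n})$, also for elements with a shared symmetry (Theorem 2).
3. A reduction from sets to their elements, for every ground metric and every $p\in[1,\infty]$ (Theorem 3).

We do not determine the optimal worst-case distortion of $W_2$. Our running times are polynomial, but their exponents are large.

## 2. Previous work

**Embedding sets.** Sum pooling yields universal set networks (Zaheer et al., 2017). The Euclidean distortion of $W_2$ grows without bound already in $\mathbb R^3$ (Andoni, Naor & Neiman, 2018). Anderson (2026) studies how the distortion of such quotients depends on the ambient dimension. Our lower bound is an application of the coding construction of Khot & Naor (2006).

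**Nearest neighbor search.** For $W_1$, tree embeddings give polylogarithmic approximation (Indyk & Thaper, 2003; Andoni, Indyk & Krauthgamer, 2008). Jayaram et al. (2024) achieve $\tilde O(\log n)$ by data-dependent hashing, and Theorem 3 borrows their distinction between elements in dense and sparse regions. Using these results for $W_2$ loses a factor $\sqrt n$.

**Average distortion.** Naor (2021) proved that the square root of any $d$-dimensional norm embeds into Hilbert space with average distortion $O(\sqrt{\log d})$. His proof uses duality and complex interpolation. For general norms, Andoni et al. (2018a,b) obtained approximation $O(\log d)$ in the cell-probe model and $d^{o(1)}$ with efficient queries. Kush et al. (2021) showed how computable average embeddings yield search structures. Our search tree follows these works, and our main task is to construct the embeddings.

The construction uses proximal maps (Moreau, 1965), barycentric transport costs (Gozlan et al., 2017), and a decomposition over scales in the spirit of Peetre's $K$-functional.

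## 3. Preliminaries

### 3.1 Notation and basic definitions

Sets and datasets may contain repetitions, and $n\ge2$. For $n$-element sets $X,X'$ in a metric space, let

$$W_p(X,X')=\min_{\sigma\in S_n}\Big(\sum_i \operatorname{dist}(x_i,x'_{\sigma(i)})^p\Big)^{1/p},$$

with a maximum in place of the sum when $p=\infty$. A set of vectors is stored as a matrix $X\in\mathbb R^{n\times d}$. For a finite dataset $P$, we write $\mathcal V(P)$ for the mean squared distance between two independent uniform members. Running times refer to a real RAM with floors, powers and random sampling.

We use the following fact twice.

**Rounding fact.** *If a doubly substochastic matrix $(a_{ij})$ has total mass at least $n-\frac12$ and $\sum a_{ij}\operatorname{dist}(x_i,x'_j)^p\le b^p$, then $W_p(X,X')\le2b$.*

Indeed, the matrix is a convex combination of partial permutation matrices, and full permutations carry at least half of the weight.

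### 3.2 Sets with symmetric elements

Let $H\le O(d)$ be finite. The group $S_n\times H$ applies one member of $H$ to all elements. The wreath product $H\wr S_n$ transforms them independently. For either group $G$, put $\operatorname{dist}_G(X,X')=\min_{g\in G}\|X-gX'\|$.

Let $\widehat X=\{hx_i:h\in H,\ i\le n\}$. Then

$$W_2(\widehat X,\widehat X')=\sqrt{|H|}\;\operatorname{dist}_{H\wr S_n}(X,X').\tag{1}$$

For "$\le$", translate an optimal alignment by every $h$. For "$\ge$", note that a matching of $\widehat X$ with $\widehat X'$ induces a doubly stochastic matrix between the orbits, and apply Birkhoff's theorem.

### 3.3 Near neighbor search

A metric space has *efficient search with factor $\kappa(\varepsilon)$* if the following holds. Given $\varepsilon\in(0,1)$, $r>0$ and $m\ge 2$ points, we can build in expected polynomial time a structure of size $m^{1+\varepsilon}S$ and query time $m^\varepsilon S$. For any fixed query within $r$ of the data, it returns a data point within $\kappa r$ with probability at least $2/3$. Here $S$ is polynomial in the size of one point, $1/\varepsilon$ and $\log m$.

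Such a structure predicts the value of any 1-Lipschitz function at the query with error at most $\kappa r$.

## 4. Equilibrium layers

We first define the layer for elements in $\mathbb R^k$. Later we split $\mathbb R^d$ into blocks of dimension $k=O(\log n)$.

### 4.1 Definition and stability

Put
$$\Lambda=\lceil\log_2(5000n)\rceil,\qquad \Delta_j=\frac{2^j}{1000n},\qquad M=4n\Lambda\,17^k.$$
Let $Z=(\Delta_0/\sqrt k)\mathbb Z^k$. For $0\le j\le\Lambda$, take the standard tiling of $\mathbb R^k$ by half-open cubes of diameter $\Delta_j$. A *cell of level $j$* is the intersection of $Z$ with one such cube. Cells of level zero are single points. Let $\varphi(y)\in\ell_2$ be the indicator vector of the cells containing $y$.

A *plan* $\pi$ assigns to each index $i$ a random point $y_i\in Z$ with finite second moment. Let $\bar Y$ be the matrix with rows $\bar y_i=\mathbb Ey_i$, and define the pooled feature
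$$\Phi(\pi)=\sum_i\mathbb E\varphi(y_i).$$
Both are affine in the laws of the $y_i$, and $\|\Phi(\pi)\|_1\le M$.

For parameters $t>0$ and $z\in\ell_2$, define

$$E_X(\pi)=\sum_i\mathbb E|x_i-y_i|^2+\|X-\bar Y\|^2+t\|\Phi(\pi)-z\|^2.\tag{2}$$

We call the first term the *transport cost*. The **equilibrium layer** outputs $F_{t,z}(X)=\sqrt t\,\Phi(\pi^*)$, where $\pi^*$ minimizes (2).

**Lemma 1.** *For all $t$ and $z$, the map $F_{t,z}$ is well defined, permutation invariant and 1-Lipschitz for $W_2$.*

*Proof.* A minimizing sequence has bounded second moments. A subsequence therefore converges in total variation, with convergent means. Its limit is a minimizer by Fatou's lemma.

Along a segment of plans, $E_X$ is a quadratic polynomial. Its derivative at a minimizer is nonnegative, so

$$E_X(\pi)-E_X(\pi^*)\ge\|\bar Y-\bar Y^*\|^2+t\|\Phi(\pi)-\Phi(\pi^*)\|^2.\tag{3}$$

Thus $\Phi(\pi^*)$ is unique, which also gives invariance.

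The only term of (2) coupling $X$ to $\pi$ is $-4\langle X,\bar Y\rangle$. Let $\pi,\pi'$ be minimizers for $X,X'$, and put $u=\|\bar Y-\bar Y'\|$. Adding the two instances of (3) gives
$$t\|\Phi(\pi)-\Phi(\pi')\|^2\le2u\|X-X'\|-u^2\le\|X-X'\|^2.$$
Now minimize over the orderings of $X'$. ∎

The next lemma shows that pooled features detect distant sets, although only faintly, even after the elements have moved.

**Lemma 2.** *Suppose $\pi,\pi'$ have transport costs at most $a^2\le1$ from $X,X'$, respectively, and $\|\Phi(\pi)-\Phi(\pi')\|\le1/M$. Then $W_2(X,X')\le6a$.*

### 4.2 An optimal embedding theorem

**Theorem 1.** *Let $H\le O(d)$ be finite and $G=H\wr S_n$. For every finite dataset $P$ there is a $G$-invariant map $F:\mathbb R^{n\times d}\to\ell_2$ such that*

$$\|F(X)-F(X')\|\le\operatorname{dist}_G(X,X')\quad\text{for all }X,X'\in\mathbb R^{n\times d},$$

$$\mathbb E_{X,X'\in P}\|F(X)-F(X')\|^2\ge\frac{c\,\mathcal V(P)}{\log(n|H|)},$$

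*where $c>0$ is absolute. The map has $\operatorname{poly}(n,d,|H|)$ parameters, which can be found in expected polynomial time. It can be evaluated deterministically with error $\xi\sqrt{\mathcal V(P)}$ in time $\operatorname{poly}(n,d,|H|,1/\xi)$.*

*Proof idea.* Let $g(t)$ be the least average energy over the dataset, with $z$ optimized as well. For small $t$ it is negligible. For large $t$ the pooled features must nearly agree, so Lemma 2 forces $g(t)=\Omega(\mathcal V(P))$. Only $O(\log M)$ doublings separate these regimes. The increase during one doubling is at most the variance of the layer, so some layer has large variance.

Full proofs of this and the remaining statements are in the supplementary material.

**Proposition 1.** *For every sufficiently large power of two $n$, there is a dataset of $n$-element sets on which every 1-Lipschitz map $F$ from $W_2$ to Hilbert space satisfies $\mathbb E\|F(X)-F(X')\|^2=O(\mathcal V(P)/\log n)$.*

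**Relation to DSS networks.** We evaluate the layer by alternating two operations: summing features over the set, and updating each element from its own state and that sum. This is the communication pattern of a DSS network, with nonlinear element updates.

A single sum $F(X)=\sum_i\psi(x_i)$ cannot achieve Theorem 1. If $F$ is 1-Lipschitz, taking all elements equal shows that $\psi$ is $n^{-1/2}$-Lipschitz. On a dataset in which only one isolated element varies, $F$ then retains at most $\mathcal V(P)/n$.

## 5. Nearest neighbor theorems

Call $P$ *$R$-spread* if no closed ball of radius $R$ centered in $P$ contains more than half of $P$. An *$(r,\delta)$-splitter* for $P$ is a random function $\chi$ on the whole space such that, for every $x\in P$:

- **(S1)** $\Pr[\chi(x)\ne\chi(q)]\le\delta$ for every point $q$ within $r$ of $x$;
- **(S2)** $\mathbb E\,|\{y\in P:\chi(y)=\chi(x)\}|\le0.99|P|$.

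A space is *$\alpha$-splittable* if distances are computable in polynomial time and, for all $r>0$ and $\delta\in(0,1)$, every $\alpha(\delta)r$-spread dataset has an efficient $(r,\delta)$-splitter. Efficient means expected polynomial construction time, storage $|P|S$ and evaluation time $S$, with $S$ polynomial in the size of a point, $1/\delta$ and $\log|P|$. We take $\alpha$ nonincreasing, with $\alpha(\delta)\ge1/\delta$.

**Lemma 3.** *An $\alpha$-splittable space has efficient search with factor $2\alpha(\varepsilon/1000)$.*

### 5.1 The quadratic cost

**Theorem 2.** *The space of $n$-element sets in $\mathbb R^d$ under $W_2$ is $O(\delta^{-1}\sqrt{\log n})$-splittable. Consequently, there is efficient search with factor*

- $O(\varepsilon^{-1}\sqrt{\log n})$ *for $G=S_n$ and $G=S_n\times H$;*
- $O(\varepsilon^{-1}\sqrt{\log(n|H|)})$ *for $G=H\wr S_n$.*

*All costs depend polynomially on $|H|$.*

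*Proof idea.* Large variance might come from a few outliers. As long as most embedded points form a cluster, we apply Theorem 1 to that cluster and append the new features. After $O(\log n)$ rounds no such cluster remains, and a Euclidean hash is a splitter.

### 5.2 From elements to sets

For other costs we use a variant of the layer. It projects a common center onto a convex set that represents a ball around the input.

**Lemma 4.** *Let $M\ge2$. Suppose each point $x$ of a metric space and each $s\in[0.01,0.1]$ is assigned a convex, possibly empty, subset $K_x(s)$ of a Euclidean space, such that:*

- **(C1)** $K_x(s)\subseteq K_y(s')$ *whenever* $s'\ge s+\operatorname{dist}(x,y)$;
- **(C2)** *if $K_x(0.1)$ and $K_y(0.1)$ contain points within $1/M$ of each other, then* $\operatorname{dist}(x,y)\le1$;
- **(C3)** *given $z$ and $\xi>0$, we can detect that $K_x(s)$ is empty, or find a member whose squared distance to $z$ is within $\xi$ of the infimum, in time polynomial in the input size, $M$ and $1/\xi$.*

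*Suppose a given ball of radius $M$ meets $K_x(0.01)$ for at least 90% of the points $x\in P$, and no 90% of $P$ has diameter at most 1. Then $P$ has an $(r,\delta)$-splitter with $r=\Omega(\delta^2/\log M)$. It is efficient up to factors polynomial in $M$.*

Our last theorem is a metric counterpart of the element-to-set universality theorem of Maron et al. (2020).

**Theorem 3.** *If a metric space is $\alpha$-splittable, then for every $p\in[1,\infty]$ its $n$-element sets under $W_p$ are $\alpha'$-splittable, where*
$$\alpha'(\delta)=\frac C\delta\,\alpha\!\left(\frac{\delta}{C\log n}\right)$$
*and $C$ is absolute.*

*Proof idea.* Choose $O(n^2)$ landmarks that represent the dense regions of the pooled elements. If most sets are close to the landmarks, apply Lemma 4 to measures on the landmarks. Otherwise many sets contain isolated elements, and we hash a set by consistently sampling one of them.

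### 5.3 Examples

**Sets of vectors.** The spaces $\ell_2^d$ and $\ell_1^d$ are $O(1/\delta)$-splittable by the standard random projection and random grid hashes. Theorem 3 gives factor $O(\varepsilon^{-2}\log n)$ for every $W_p$ over either space, including $W_\infty$.

**Sets of images.** For circular translations, $|H|=d$. Theorem 2 gives factor $O(\varepsilon^{-1}\sqrt{\log n})$ for aligned bursts and $O(\varepsilon^{-1}\sqrt{\log(nd)})$ for independently shifted images.

**Sets of point clouds.** Suppose each element is an unordered cloud of $n'$ points, compared by $W_2$. Here $H=S_{n'}$ is too large to enumerate. Combining Theorems 2 and 3 still gives efficient search, with factor $O(\varepsilon^{-2}\log n\sqrt{\log n'})$.

**Arbitrary norms.** Lemma 4 shows that every efficiently computable norm on $\mathbb R^d$ is $O(\delta^{-2}\log d)$-splittable (Section B.5). Sets under any such norm therefore have polylogarithmic approximation. For single vectors, this attains the cell-probe factor of Andoni et al. (2018a) with efficient preprocessing and queries.

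## 6. Conclusion

Repeated aggregation turns a faint but robust pooled signal into an invariant embedding with optimal average distortion. This reduces the approximation factor for searching sets from polynomial to logarithmic or better. Two questions remain open: whether one data-independent embedding of $W_2$ can have distortion $n^{o(1)}$, and whether search structures of another kind can beat $\sqrt{\log n}$.

---

# Supplementary material

## A. Proofs for Section 4

### A.1 Proof of Lemma 2

Put $\rho(y)=\min_i|y-x_i|$. Call a cell of level $j$ *admissible* if $j=0$ or if $\rho\ge\Delta_j$ throughout the cell. The maximal admissible cells partition $Z$. Keep those containing a point with $\rho\le4$.

**Counting the cells.** Since $\Delta_\Lambda>4$, a kept cell has level $j<\Lambda$. Its parent is inadmissible, so the parent contains a point with $\rho<2\Delta_j$. The cube of the kept cell therefore lies within $4\Delta_j$ of some $x_i$.

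These cubes have side $\Delta_j/\sqrt k$. A ball of radius $4\sqrt k$ has volume at most $(4\sqrt{2\pi e})^k\le17^k$. Hence at most $n\Lambda17^k=M/4$ cells are kept.

**Matching the mass.** View each plan as a measure of total mass $n$. Mass of $\pi$ outside the kept cells has moved farther than 4, so it totals at most $1/16$. By Cauchy–Schwarz, the absolute differences between the masses of $\pi$ and $\pi'$ on the kept cells sum to at most $1/4$. We can therefore match at least $n-\frac12$ mass within these cells.

A matched pair $y_i,y'_j$ satisfies $|y_i-y'_j|\le\rho(y_i)\le|x_i-y_i|$. Thus
$$|x_i-x'_j|\le2|x_i-y_i|+|x'_j-y'_j|.$$
By Minkowski's inequality, the induced fractional matching has squared cost at most $(3a)^2$. The rounding fact completes the proof. ∎

### A.2 Computing an equilibrium

**Lemma 5.** *Let $t\le M^{O(1)}$ and $\|z\|_1\le M$. A finitely supported plan minimizing (2) within $\xi$ can be found in time polynomial in $M$, $1/\xi$ and the support size of $z$. The average of (2) over $P$ can likewise be minimized jointly over the plans and $z$, in time polynomial in $M$, $1/\xi$ and $|P|$.*

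*Proof.* We use the method of Frank & Wolfe (1956), starting from the plan that rounds each $x_i$ to $Z$. Put $\theta=2t(\Phi(\pi)-z)$ and $v_i=2x_i-\bar y_i$. Minimizing the linearization of (2) amounts to solving, for each $i$,

$$\min_{y\in Z}\ |y-v_i|^2+\langle\theta,\varphi(y)\rangle.\tag{4}$$

We then move to the best plan on the segment toward these minimizers.

**Solving (4).** Call a cell of level $\Lambda$ *active* if it contains a cell in the support of $\theta$. List the active cells, their neighbors, and the level-$\Lambda$ cell containing a grid point $y^0$ nearest to $v_i$.

Some minimizer lies in a listed cell. Indeed, from any other point, take coordinate steps toward $y^0$ until first entering a listed cell. The distance to $v_i$ does not increase, and the second term of (4) stays zero.

Repeatedly split every listed cell that properly contains a support cell. This produces at most $2^{O(k)}\Lambda(1+|\operatorname{supp}\theta|)$ boxes, on each of which the second term is constant. On each box, (4) is solved coordinatewise.

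**Convergence.** The energy never exceeds its initial value, which is $M^{O(1)}$. This bounds $|x_i-\bar y_i|$. Comparison with $y^0$ bounds $|y-v_i|$ by $M^{O(1)}$ for a minimizer of (4). The leading coefficient of the energy along every segment used is therefore at most some $B=M^{O(1)}$.

By convexity, the error $e_s$ after $s$ steps satisfies
$$e_{s+1}\le\min_{0\le\gamma\le1}\big((1-\gamma)e_s+\gamma^2B\big).$$
Induction gives $e_s\le4B/s$.

For the joint problem, eliminate $z$ by setting it to the mean pooled feature. The linearization still has the form (4), and the same bounds hold after averaging over $P$. ∎

### A.3 Proof of Theorem 1

By (1), we may assume that $H$ is trivial.

**Step 1: reducing the dimension.** Let $k=\lceil22\ln(2n)\rceil$ and pad $d$ to a multiple of $k$. Split a random orthonormal basis into blocks of size $k$, with projections $\Pi_b$. We always have
$$\sum_bW_2(\Pi_bX,\Pi_bX')^2\le W_2(X,X')^2.$$

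For fixed $v$, the probability that $|\Pi_bv|^2<\frac{k}{2d}|v|^2$ is at most $e^{-k/11}$ (Dasgupta & Gupta, 2003). Apply this to all $n^2$ differences $x_i-x'_j$. With probability at least $3/4$,
$$W_2(\Pi_bX,\Pi_bX')^2\ge\tfrac{k}{2d}W_2(X,X')^2.$$

Thus $\sum_b\mathcal V(\Pi_bP)$ has expectation at least $\frac38\mathcal V(P)$. It is at least $\frac14\mathcal V(P)$ with probability at least $1/6$, and we resample until this happens.

It now suffices to treat each block and concatenate the maps. We discard blocks with $\mathcal V=0$ and rescale the others. Assume from now on that $d=k$ and $\mathcal V(P)=1$. Note that $M=n^{O(1)}$.

**Step 2: heavy tails.** Choose $X_0\in P$ such that $f(X)=W_2(X,X_0)$ satisfies $\mathbb Ef^2\le1$. If $\operatorname{Var}f\ge1/16$, take $F=f$. Otherwise, use
$$W_2(X,X')\le\min\{W_2(X,X'),2\}+|f(X)-\mathbb Ef|+|f(X')-\mathbb Ef|.$$
Taking $L_2$ norms gives $\mathbb E\min\{W_2,2\}^2\ge1/4$, and hence

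$$\Pr[W_2(X,X')>1/4]\ge3/64.\tag{5}$$

**Step 3: the two regimes.** Let $g(t)$ be the infimum of $\mathbb E_{X\in P}E_X(\pi^X)$ over all plans and a common center $z$. Put
$$t_j=2^j10^{-6}M^{-2},\qquad J=\lceil\log_2(10^6M^4)\rceil=O(\log n).$$
Rounding to the grid and taking $z=0$ gives $g(t_0)\le2\cdot10^{-6}$.

Now take $t=t_J\ge M^2$ and a pair with $W_2(X,X')>1/4$. By Lemma 2 with $a=1/25$, either one transport cost exceeds $1/625$, or the pooled features differ by more than $1/M$. In the latter case the two penalty terms sum to at least $1/2$. In both cases, the two energies sum to at least $1/625$. By (5), $g(t_J)\ge3.75\cdot10^{-5}$, so

$$g(t_J)-g(t_0)\ge3\cdot10^{-5}.\tag{6}$$

**Step 4: selecting a scale.** Put $\eta=10^{-7}/J$. For each $j<J$, use Lemma 5 to find plans attaining $g(t_j)$ within $\eta$, with the center equal to their mean feature $\bar z_j$. Let
$$V_j=t_j\,\mathbb E\|\Phi(\pi^X)-\bar z_j\|^2.$$
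Using the same plans at $2t_j$ gives $g(t_{j+1})\le g(t_j)+\eta+V_j$. By (6), some $j$ has $V_j\ge2.9\cdot10^{-5}/J$. Fix it and write $t=t_j$.

**Step 5: a sparse center.** Obtain $z$ from $\bar z_j$ by deleting all coordinates smaller than $\eta/(tM)$. Since $\|\bar z_j\|_1\le M$, only $M^{O(1)}$ coordinates remain, and $t\|z-\bar z_j\|^2\le\eta$.

With center $z$, our plans have average energy at most $g(t)+2\eta$. The exact minimizers have average energy at least $g(t)$. Inequality (3) yields
$$\mathbb E\|F_{t,z}(X)-\sqrt t\,\Phi(\pi^X)\|^2\le2\eta.$$
Therefore
$$\operatorname{Var}F_{t,z}\ge\big(\sqrt{V_j}-\sqrt{2\eta}\big)^2\ge2\cdot10^{-5}/J.$$
Lemma 1 gives invariance and the Lipschitz bound. Lemma 5 and (3) give the evaluation bound. ∎

### A.4 Proof of Proposition 1

Let $n=2^{k/2}$. By the Gilbert–Varshamov bound, there is a linear code $C\subseteq\mathbb F_2^k$ of dimension $k/2$ whose dual has minimum distance at least $k/10$. Let $P$ consist of the cosets $X_v=v+C$, viewed as subsets of $\{0,1\}^k$.

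Then $W_2(X_v,X_{v'})^2$ is $n$ times the Hamming distance from $v-v'$ to $C$. A uniform vector lies within $k/10$ of $C$ with probability at most $2^{k/2+0.47k-k}=o(1)$. Thus $\mathcal V(P)\ge nk/20$ for large $k$.

If $F$ is 1-Lipschitz, then $f(v)=F(X_v)$ is $C$-periodic, so its Fourier coefficients are supported on the dual code. Parseval's identity gives
$$kn\ge\sum_{i=1}^k\mathbb E\|f(v)-f(v+e_i)\|^2=4\sum_w|w|\,\|\widehat f(w)\|^2\ge0.4k\operatorname{Var}f.$$
Hence $\mathbb E\|F(X)-F(X')\|^2\le5n\le100\,\mathcal V(P)/k$. ∎

## B. Proofs for Section 5

We use the Euclidean hash of Datar et al. (2004),
$$e_\tau(v)=\lfloor\langle\omega,v\rangle/\tau+U\rfloor,$$
with $\omega$ standard Gaussian and $U$ uniform in $[0,1]$. It separates $v,v'$ with probability at most $\|v-v'\|/\tau$. If $\|v-v'\|\ge\tau/2$, it separates them with probability at least $0.15$.

For sparse vectors, we store only the Gaussian coordinates used by the data. Any others are drawn at query time.

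### B.1 Proof of Lemma 3

Put $R=\alpha(\delta)r$. Build a tree of depth at most $T$ as follows.

- If the points at a node are $R$-spread, partition them with a splitter.
- Otherwise, take a data point whose $R$-ball contains more than half of them. Draw a radius uniformly from $[R,2R]$. The inside of that ball becomes a *ball leaf*, and the outside becomes a child.

Every point of the space follows a path to a terminal node, which may be empty. For each data point $x$:

- **(T1)** A point within $r$ of $x$ reaches the same terminal with probability at least $(1-\delta)^T$.
- **(T2)** Let $N_x$ be zero if $x$ reaches a ball leaf, and the size of its terminal otherwise. Then $\mathbb EN_x\le0.99^T|P|$.

Property (T1) follows from (S1) and $r/R\le\delta$. Property (T2) follows from (S2), since a ball node passes on fewer than half of its points.

Take $T=\lceil300\ln m\rceil$ and $\delta=\varepsilon/1000$. A query and its near neighbor reach a common ball leaf with probability at least
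$$(1-\delta)^T-m^{-2}\ge\tfrac12m^{-\varepsilon}.$$
The center of that leaf is within $2R$ of the query. Using $O(m^\varepsilon)$ independent trees proves the lemma. ∎

### B.2 Proof of Theorem 2

Let $P$ be $R$-spread. Let $B(X_0,D)$ be a smallest data-centered closed ball containing more than half of $P$. Then $D>R$.

Start with the one-coordinate map $\Psi(X)=W_2(X,X_0)$. Suppose that, for some $Y\in P$, the set
$$Q=\{X\in P:\|\Psi(X)-\Psi(Y)\|\le D\}$$
contains more than 90% of $P$. Then append to $\Psi$ the map given by Theorem 1 for $Q$, and repeat. We evaluate each appended map deterministically with error at most $\xi D$, where $\xi=c'\delta/\sqrt{\log n}$ and $c'$ is a sufficiently small constant.

**The number of rounds.** The set $Q$ meets $B(X_0,D)$. The first coordinate of $\Psi$ then shows that $Q\subseteq B(X_0,3D)$. By minimality of $D$, each member of $Q$ is at distance at least $D$ from at least $0.4|P|$ members of $Q$. Thus
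$$0.4D^2\le\mathcal V(Q)\le36D^2.$$

Consider the potential
$$\mathbb E_{X,X'\in P}\min\{\|\Psi(X)-\Psi(X')\|^2,\,53D^2\}.$$
For a pair in $Q$, the squared distance is at most $4D^2$ before the round and grows by at most $49D^2$. Such pairs are not truncated. By Theorem 1, the potential therefore grows by $\Omega(D^2/\log n)$. There are $O(\log n)$ rounds.

**The splitter.** Take $\chi=e_D\circ\Psi$. At termination, every data point is at $\Psi$-distance greater than $D$ from at least 10% of $P$. This gives (S2). Two inputs within $r$ are separated with probability at most
$$O(\sqrt{\log n})\,(r/D+2\xi).$$
This is at most $\delta$ when $R=C\delta^{-1}r\sqrt{\log n}$, which gives (S1).

Lemma 3 now gives search for $S_n$. For $S_n\times H$, store all $H$-translates of the data. For $H\wr S_n$, apply (1). ∎

### B.3 Proof of Lemma 4

Put
$$J=\lceil\log_2(2M^2)\rceil,\qquad N=\lceil400/\delta^2\rceil,\qquad r=\frac{0.09}{J(N+1)}.$$
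We maintain a triple $(s,z,\tau)$ such that the ball $B(z,\tau)$ meets $K_x(s)$ for at least 90% of the data. Initially $s=0.01$ and $\tau=M$.

For $u\in\{s+r,\dots,s+Nr\}$, let $b_u(x)\in K_x(u)$ be the approximate projection of $z$ supplied by (C3), with $\xi=\tau^2/N$. It is undefined when $K_x(u)$ is empty.

Suppose that, for some $u$ and some $x\in P$, at least 90% of the points $y\in P$ have $b_u(y)$ within $\tau/2$ of $b_u(x)$. Then replace the triple by $(u,b_u(x),\tau/2)$ and repeat.

There are fewer than $J$ updates. Otherwise $\tau\le1/(2M)$, and (C2) would give 90% of $P$ with diameter at most 1. By the choice of $r$, all radii used, including $u\pm r$, lie in $[0.01,0.1]$.

For the final triple, draw $u$ uniformly from its $N$ values and draw $\vartheta$ uniformly from $[2\tau,3\tau]$. Define
$$\chi(x)=\begin{cases}e_\tau(b_u(x))&\text{if $b_u(x)$ is defined and }\|b_u(x)-z\|\le\vartheta,\\ \bot&\text{otherwise.}\end{cases}$$

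**Verifying (S2).** Fix $u$ and $\vartheta$. At most 10% of the data receive $\bot$. If $x$ does not, then by termination more than 10% of the data have projections that are undefined or farther than $\tau/2$ from $b_u(x)$. Each of these points is separated from $x$ with probability at least $0.15$.

**Verifying (S1).** Let $\operatorname{dist}(x,q)\le r$. Let $A(u)$ be the squared distance from $z$ to $K_x(u)$, taken to be infinite when that set is empty. The function $A$ is nonincreasing, and (C1) gives
$$K_x(u-r)\subseteq K_q(u)\subseteq K_x(u+r).$$

If $A(u+r)>9\tau^2$, both points receive $\bot$. At most two values of $u$ satisfy $A(u+r)\le9\tau^2<A(u-r)$.

For the remaining values, $A(u-r)\le9\tau^2$. Both projections are then defined, and their midpoint belongs to $K_x(u+r)$. The parallelogram law gives
$$\|b_u(x)-b_u(q)\|^2\le4\big(A(u-r)-A(u+r)+\tau^2/N\big).$$
Summed over these values of $u$, the right side telescopes to at most $76\tau^2$.

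For fixed $u$, the threshold and the Euclidean hash each separate the pair with probability at most $\|b_u(x)-b_u(q)\|/\tau$. By Cauchy–Schwarz,
$$\Pr[\chi(x)\ne\chi(q)]\le\frac2N+2\sqrt{\frac{76}N}\le\delta.\qquad∎$$

### B.4 Proof of Theorem 3

For $p>\log_2n$, the metrics $W_p$ and $W_{\log_2n}$ differ by at most a factor of two. We may thus assume $1\le p\le\log_2n$. Rescale so that $P$ is 1-spread.

**Landmarks.** We use a density net (Chan et al., 2006). Let $A$ be the pool of all $n|P|$ elements, and put $\beta=1/(4n^2)$. For $x\in A$, let $\rho_0(x)$ be the least radius of a closed ball about $x$ containing more than $\beta|A|$ pool elements.

Scan these balls in increasing order of radius. Keep each one that shares no pool element with a ball kept earlier. Their centers form a set $L$ with $|L|\le4n^2$.

Put $\rho(y)=\operatorname{dist}(y,L)$. For $x\in A$ we have $\rho(x)\le2\rho_0(x)$. Hence

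$$\text{a ball about }x\in A\text{ of radius less than }\rho(x)/2\text{ contains at most }\beta|A|\text{ pool elements.}\tag{7}$$

The function $f(X)=(\sum_i\rho(x_i)^p)^{1/p}$ is 1-Lipschitz for $W_p$.

**Case 1: at least 90% of the sets have $f(X)\le0.01$.** Let $K_X(s)\subseteq\mathbb R^L$ consist of the sums $\sum_i\pi_i$, where each $\pi_i$ is a probability distribution on $L$ and
$$\sum_i\mathbb E_{y\sim\pi_i}\operatorname{dist}(x_i,y)^p\le s^p.$$
This set is convex, and it is nonempty exactly when $f(X)\le s$. We check Lemma 4 with $M=4n$.

- Minkowski's inequality gives (C1).
- Two vectors within $1/M$ have $\ell_1$ distance at most $1/2$. Matching their common mass gives a fractional matching of mass at least $n-\frac12$ and $\ell_p$ cost at most $0.2$. The rounding fact gives (C2).
- Projection is a convex quadratic program over a bounded polytope, which gives (C3).

All these vectors have norm at most $n$, so the initial ball can be centered at zero. Since $P$ is 1-spread, no 90% of it has diameter at most 1. Lemma 4 provides a splitter with $r=\Omega(\delta^2/\log n)$.

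**Case 2: more than 10% of the sets have $f(X)>0.01$.** Put
$$T=\lceil100\ln(1/\beta)\rceil,\qquad B=20\alpha(\delta/T),\qquad r=\frac{\delta}{200(B+1)}.$$
Note that $B\ge20p/\delta$.

Draw $U$ uniformly from $[0,1]$. When $\rho(y)>0$, round it down to a number $\lambda(y)$ of the form $2^{(j+U)/p}$ with $j\in\mathbb Z$. Then
$$\rho(y)^p/2\le\lambda(y)^p\le\rho(y)^p.$$

For each value $\lambda$ occurring in the pool, build the tree of Section B.1 on the elements with that value. Use radius $R=\lambda/10$, error $\delta/T$ and depth $T$. The *label* of $y$ consists of $\lambda(y)$ and its terminal in the corresponding tree. If there is no such tree, use a dummy terminal. Elements with $\rho=0$ have no label.

Within each set, number the occurrences of each label to obtain distinct *tokens*. Give a token weight $\lambda^p$ and an independent exponential clock of that rate, shared by all sets. Clocks unused by the data are drawn at query time.

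Draw $\vartheta$ uniformly from $[0.005,0.01]$. If $f(X)\le\vartheta$, let $\chi(X)=\bot$. Otherwise let $\chi(X)$ be the token of $X$ whose clock rings first. This is a weighted form of min-hashing (Broder, 1997). Two sets choose different tokens with probability equal to the weight of the symmetric difference of their token sets divided by the weight of the union.

*Verifying (S2).* Fix $\vartheta$. At most 90% of the data receive $\bot$.

A ball leaf containing a pool element $x$ has diameter at most $0.4\lambda(x)<\rho(x)/2$. By (7) and (T2), the element $x$ shares its label with at most $2\beta|A|$ pool elements in expectation. Thus a data set $X$ shares a token with at most $2n\beta|A|=|P|/2$ data sets in expectation.

*Verifying (S1).* Let $X\in P$ and $W_p(X,X')\le r$. Order $X'$ optimally and put $d_i=\operatorname{dist}(x_i,x'_i)$. The threshold $\vartheta$ separates the sets with probability at most $200r\le\delta$. For the rest of the estimate we may assume $f(X)\ge0.005$.

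First suppose $\rho(x_i)>0$ and $d_i\le\rho(x_i)/B$. The rounded scales differ with probability at most $2p/B\le\delta$. If they agree, then $d_i\le\lambda/(10\alpha(\delta/T))$, so by (T1) the terminals differ with probability at most $\delta$. Each of the two tokens has weight at most $2\rho(x_i)^p$. These indices therefore contribute at most $8\delta f(X)^p$ to the expected weight of the symmetric difference.

For every other index, both $\rho(x_i)$ and $\rho(x'_i)$ are at most $(B+1)d_i$. Their total contribution is at most
$$2((B+1)r)^p\le2\delta f(X)^p.$$

The union has weight at least $f(X)^p/2$. Altogether, $\Pr[\chi(X)\ne\chi(X')]\le21\delta$.

Replacing $\delta$ by $\delta/21$ gives the claimed $\alpha'$. This bound also covers Case 1, because $\alpha(u)\ge1/u$. The trees are built on disjoint parts of the pool, so their total storage is $|P|$ times an allowed polynomial factor. Evaluating $\chi$ requires the distances to $L$ and at most $n$ tree traversals. ∎

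### B.5 Arbitrary norms

Let $d\ge2$, and assume the norm is presented in coordinates with $|v|\le\|v\|\le d^2|v|$. Such coordinates exist by John's theorem.

Let $P$ be $R$-spread. Take a smallest data-centered ball containing at least 90% of $P$. Its radius exceeds $R$, and we rescale this radius to 2. By minimality, no 90% of $P$ has diameter at most 1.

Apply Lemma 4 with $K_x(s)=\{v:\|v-x\|\le s\}$ and $M=2d^2$, starting from the center of this ball. Condition (C1) is the triangle inequality. Condition (C2) holds because $0.2+d^2/M\le1$. The ellipsoid method supplies the projections in (C3). A point farther than $3\tau+1$ from $z$ needs no projection: it receives $\bot$, and it cannot belong to the cluster in an update.

Undoing the scaling shows that the norm is $O(\delta^{-2}\log d)$-splittable. ∎
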